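# How Much Redundancy Does a Shallow Network Need on Cluster-Structured Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the clustered feature model of Cornacchia and Massoulié, each of $N$ latent bits is observed through a cluster of noisy copies with total signal-to-noise ratio $v$. All bits can be decoded once $v\ge C\log N$. We ask how much more redundancy a two-layer network needs.

For Gaussian noise, we prove that a network with $n$ neurons, whatever its weights and activations, places at most a fraction $400\,nk^3e^{-k/(v+20)}$ of its energy on the latent Fourier level $k$. The bound is false with $v$ in place of $v+20$. Conversely, targets that are easy on clean bits can be made robust to the noise at a cost $e^{O(N/v)}$, up to polynomial factors. The latent parity therefore requires width $e^{\Theta(N/v)}$ throughout the range $\log N\ll v\ll N/\log N$. With $d$ features of constant quality, two layers of polynomial width fit it if and only if $N=O(\sqrt{d\log d})$, while three layers reach $N\asymp d/\log d$. The same threshold holds for Boolean features and polynomial activations.

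## 1 Introduction

High-dimensional data are often redundant, with many coordinates measuring the same hidden quantity. Cornacchia and Massoulié [CM26] model this by splitting $d$ features into $N$ clusters. The features of a cluster are noisy copies of one latent bit, and the label is a function of the bits. For fixed $N$ and strong signal, they show that layerwise SGD on a two-layer network learns every target from a number of samples polylogarithmic in $d$.

They keep $N$ fixed because the space of targets has dimension $2^N$, and they ask whether a third layer would allow $N$ to grow. This obstruction is already present without noise, and it disappears for structured targets. For instance, parity, the target of their synthetic experiments, is a function of the sum of the bits, and $N+1$ ReLU neurons compute it on clean inputs. This suggests a question about the features themselves:

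> Suppose that a target is easy for a shallow network on the clean bits, and that the clusters are large enough for every bit to be decoded. Is the target easy for a shallow network on the features?

We show that the answer is negative, and we determine how much redundancy is needed. Decoding needs a signal-to-noise ratio (SNR) per cluster that is logarithmic in $N$. A shallow network needs an SNR proportional to the *Fourier degree* of the target, up to logarithmic factors. Below that level, its width must grow exponentially in the ratio of degree to SNR. The obstruction concerns representation, so it applies to every training algorithm and every sample size.

## 2 Related Work

**Learning on Structured Inputs.** The effect of input correlations on gradient descent has been studied for hidden manifolds [GMKZ20], spiked covariances [MWSE23] and clustered features [CM26]. We use the last model, let its latent dimension grow, and study width instead of sample size.

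**Depth Separation.** Exponential gaps between two and three layers go back to [ES16, Dan17]. Unrestricted weights are allowed in [ES16, VJOB22] for heavy-tailed inputs and in [Saf26] for compactly supported inputs. Gaussian inputs are treated in [BGO26, Bru26]. The separation in [SRV25] uses small boxes around Boolean points, with a target that is already hard on clean bits.

The closest work is by Zhu and Ren [ZR26]. For bits perturbed by uniform noise on $[-1/8,1/8]$, they prove that two-layer ReLU networks with unrestricted weights need width $e^{cN}$ to fit parity. That noise can make parity hard is thus their result. It concerns one target, one activation and one fixed noise level. Redundancy drives the effective noise to zero, so our question is about the dependence on the noise level. We obtain the optimal decay rate at every Fourier level and for all activations, together with constructions that match it up to a constant in the exponent for parity. Our lower bounds concern the Gaussian and Boolean noise of [CM26] and do not cover the uniform noise of [ZR26].

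**Rank Methods.** In a second theorem, on the solid cube, Zhu and Ren handle arbitrary activations by tensorizing a matrix-valued test and comparing its trace with its Frobenius norm. Lemma 1 below is a perturbed form of that argument; see [Vyb20, EGOW18] for related uses of rank. Their test consists of derivatives of a bump function, and it sees nothing inside a region where the label is constant. At high SNR, almost all of our input mass lies in such regions. Our main new ingredient is a test that compares the two values of a latent bit, and whose size is essentially the SNR.

**Fourier Tails and Robust Polynomials.** Theorem 1 has the form of the Linial–Mansour–Nisan theorem [LMN93], with the SNR setting the scale of the tail. Sherstov [She13] showed that bounded polynomials can be made robust to input noise at a constant-factor cost in degree. We borrow from him the idea of truncating a series of noise corrections. We pass from Fourier expansions to networks by Maurey's sampling argument, as in [Bar93].

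## 3 Summary of Results

The features in cluster $C_i$ are $x_j=s_i\xi_j$, where $s_i\in\{\pm1\}$ is a latent bit and $\xi_j$ is a noise variable of mean $m_j$. The signal power of the cluster is $v_i=\sum_{j\in C_i}m_j^2$. We consider the two examples of [CM26].

**Example 1 (Gaussian model).** Here $\xi_j\sim\mathcal N(m_j,1)$. Other variances reduce to this case by rescaling the features.

**Example 2 (Homogeneous binary symmetric cluster, or BSC, model).** All clusters have size $b=d/N$, and $\xi_j$ equals $-1$ with probability $\delta\in(0,1/2)$ and $+1$ otherwise.

Suppose that all $v_i$ equal $v$. The best linear estimate of a bit has noise variance of order $1/v$. A neuron that adds up $k$ bits therefore collects noise of variance $k/v$ before any nonlinearity acts. One might hope to cancel this noise across neurons by using large weights and well-chosen activations. Our main theorem shows that this takes exponentially many neurons.

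**Informal Theorem 1.** *In the Gaussian model, a two-layer network with $n$ neurons explains almost none of the variance that the target carries above Fourier degree $(v+20)(\log n+O(\log N))$.*

Theorem 2 gives two converses. Together, the results determine the width needed for parity (Corollary 1) and characterize the easy targets that remain easy under noise (Corollary 2). Theorem 3 treats the BSC model.

## 4 Setting and Formal Results

Throughout, $N\ge2$, $\|\cdot\|$ is the $L^2$ norm under the data law, and $C,c>0$ are absolute constants that may change from line to line.

**Data Model.** We use the model of [CM26], with normalized noise and no restriction on $N$.

**Definition 1.** Let $s\sim\mathrm{Unif}\{\pm1\}^N$ and let $C_1,\dots,C_N$ partition $[d]$. For $j\in C_i$, set $x_j=s_i\xi_j$. The $\xi_j$ are independent of each other and of $s$, have means $m_j$, and satisfy $\mathbb E e^{t(\xi_j-m_j)}\le e^{t^2/2}$ for all real $t$. The label is $y=f(s)$, with $\|f\|\le1$.

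Both examples satisfy this definition. We write $\chi_S=\prod_{i\in S}s_i$, $f=\sum_S\hat f(S)\chi_S$ and $W_k(f)=\sum_{|S|=k}\hat f(S)^2$.

**Architecture.** A two-layer network of width $n$ is a function

$$\mathrm{NN}(x)=\sum_{h=1}^n\sigma_h(w_h^\top x),$$

where the $w_h\in\mathbb R^d$ are arbitrary and each summand is measurable and square-integrable. Output weights and biases are absorbed in $\sigma_h$. Cosine and ReLU networks are the cases $\sigma_h(t)=a_h\cos(t+b_h)$ and $\sigma_h(t)=a_h\,\mathrm{ReLU}(t+b_h)$.

**Main Results.**

**Theorem 1.** *Consider the Gaussian model, let $v\ge\max(1,v_1,\dots,v_N)$, and set*

$$\kappa_k=400\,n\,k^3e^{-k/(v+20)}.$$

*Every two-layer network of width $n$ satisfies*

$$\sum_{|S|=k}\big(\mathbb E[\mathrm{NN}(x)\chi_S]\big)^2\le\kappa_k\|\mathrm{NN}\|^2\qquad\text{for all }k\ge1,\tag{1}$$

*and, for every target $f$,*

$$\|y-\mathrm{NN}\|^2\ge\sum_{k\ge1}(1-\kappa_k)_+\,W_k(f).\tag{2}$$

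**Remark 1.** The rate in (1) is optimal up to the additive constant $20$. As $N\to\infty$, a single neuron attains the ratio $(1+1/v)^{-k}$ (Appendix D). Hence (1) fails if $v+20$ is replaced by $v$, whatever polynomial in $k$ and $v$ is placed in front.

For the converse, the target must be easy on clean bits.

**Assumption 1 (A1).** *The target is a finite sum $f(s)=\sum_jc_je^{\mathrm i\theta_j^\top s}$ with $\theta_j\in\mathbb R^N$ and $\sum_j|c_j|\le\Gamma$, where $\Gamma\ge1$.*

Parity has $\Gamma=1$, since $\chi_{[N]}=\mathrm i^{-N}e^{\mathrm i\frac\pi2\sum_is_i}$. A neuron $\varphi(w^\top s)$ with $|\varphi|\le1$ and $w\in\mathbb Z^N$ has $\Gamma\le\sqrt{\|w\|_1+1}$, by the discrete Fourier transform and Cauchy–Schwarz. This includes all symmetric Boolean functions, and the bounds add over neurons.

**Theorem 2.** *Let the data follow Definition 1, with $v_i\ge v$ for all $i$, and assume A1. Let $\epsilon\in(0,1/2]$ and $\ell=\log(N\Gamma/\epsilon)$.*

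*(a) For every $\eta>0$ there is $C_\eta$ such that, if $v\ge C_\eta\ell$, some cosine network of width at most*

$$\bar n=(\Gamma/\epsilon)^{C_\eta}\exp\Big(\big(\tfrac{\pi^2}4+\eta\big)\tfrac Nv\Big)$$

*satisfies $\|y-\mathrm{NN}\|\le\epsilon$.*

*(b) If $v\ge C\ell$ and $\sum_{j>k}W_j(f)\le\epsilon^2$ for some $k\ge1$, some cosine network of width at most*

$$\bar n=\exp\Big(C\big(1+\tfrac{k}{\epsilon v}\big)\ell^2\Big)$$

*satisfies $\|y-\mathrm{NN}\|\le2\epsilon$.*

*In both cases, a ReLU network of width $(Nv\bar n/\epsilon)^C$ achieves the same accuracy.*

**Corollary 1 (Parity).** *In the Gaussian model, let $y=\chi_{[N]}$, and let $n^\star$ be the least width of a two-layer network with $\|y-\mathrm{NN}\|^2\le1/2$.*

*(a) If all $v_i$ equal $v$, and $\log N\ll v\ll N/\log N$, then*

$$(1-o(1))\frac Nv\le\log n^\star\le\Big(\frac{\pi^2}4+o(1)\Big)\frac Nv .$$

*(b) If $v_i=\Theta(d/N)$ uniformly in $i$, then $n^\star=d^{O(1)}$ if and only if $N=O(\sqrt{d\log d})$. A three-layer ReLU network with $3N+1$ hidden neurons has error $o(1)$ for all $N\le c'd/\log d$, where $c'>0$ depends on the implied constants.*

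Part (b) is the analogue, for growing $N$, of the high-SNR regime of [CM26]. For example, at $N=d^{2/3}$, three layers need $O(d^{2/3})$ neurons and two layers need $\exp(\Theta(d^{1/3}))$.

**Corollary 2 (General targets).** *In the Gaussian model, suppose that all $v_i$ equal $v$, with $v/\log N\to\infty$. Let the targets $f_N$ satisfy A1 with $\Gamma=N^{O(1)}$. The following are equivalent as $N\to\infty$.*

1. *For every fixed $\epsilon>0$, two-layer networks of width $\exp((\log N)^{O(1)})$ reach error $\epsilon$.*
2. *For every fixed $\epsilon>0$, there is $k=v(\log N)^{O(1)}$ with $\sum_{j>k}W_j(f_N)\le\epsilon$.*

**Remark 2.** The loss matters. For $v\ge C\log N$, there is a two-layer network of width $N^{O(1+\sqrt{N/v})}$ whose *sign* equals the parity with probability at least $0.97$ (Appendix D). Corollary 1(a) therefore does not extend to classification error.

### 4.1 Proof Outline for Theorem 1

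Bounding the correlation of each neuron with $\chi_S$ is not enough, because large neurons can nearly cancel. We use matrix rank, which ignores their size.

To each function $g$ of one cluster we attach, linearly, a $K\times K$ matrix $L(g)$. Its normalized trace is the correlation of $g$ with the latent bit, and its normalized Frobenius norm is at most $\|g\|$. We arrange that $L(g)$ is singular whenever $g$ is an exponential. The kernel vector records the means of $g$ as the latent bit moves from $-1$ to $+1$ in small steps. The entries of $L(g)$ use only means within one step of an endpoint, and these are controlled by $\|g\|$. This allows $K\le v+20$ (Lemmas 2 and 3).

Over $k$ clusters, an exponential then yields a matrix of size $K^k$ and rank at most $(K-1)^k$. A small perturbation of $L$ makes every neuron act like a combination of $O(k^3)$ exponentials (Lemma 4). The matrix of the network thus has relative rank $O(nk^3e^{-k/K})$, which forces its trace to be small (Lemma 1).

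## 5 Special Case: Homogeneous Binary Clusters

With Boolean features, some restriction on the neurons is necessary. Indeed, for $w_j=2^j$ the map $x\mapsto w^\top x$ is injective, and one neuron with a suitable activation computes any function. We use polynomial activations, as in the main theorem of [CM26], and leave the weights free.

**Theorem 3.** *In the homogeneous BSC model, let*

$$\bar v=\frac{b(1-2\delta)^2}{4\delta(1-\delta)}.$$

*If every $\sigma_h$ is a polynomial of degree at most $P$, then (1) and (2) hold with*

$$\kappa_k=n(P+1)\,e^{-k/(16\bar v+4)}.$$

*For fixed $\delta$, parity can be fitted to squared error $1/2$ with $n,P=d^{O(1)}$ if and only if $N=O(\sqrt{d\log d})$.*

The lower bound also covers arbitrary activations with integer weights satisfying $\|w_h\|_1\le P$. In that case $w_h^\top x$ takes at most $P+1$ values, on which $\sigma_h$ agrees with a polynomial of degree at most $P$.

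## 6 Conclusion

On cluster-structured features, the SNR of a cluster limits the Fourier degree that a shallow network can express, even when the latent bits are essentially known. Three questions remain open. The first is the exact exponent for parity, which we place between $1$ and $\pi^2/4$. The second is whether the width in Remark 2 is nearly optimal for classification. The third is whether gradient descent finds the three-layer solution when $\sqrt{d\log d}\ll N\ll d/\log d$.

## A Proof of Theorem 1

### A.1 Matrix tests

Let $(s_i,X_i)_{i\le N}$ be i.i.d. pairs, where $X_i$ is what is observed about $s_i$. Let $\mathbb E_i$ integrate out the $i$-th pair. The Efron–Stein components

$$F_S=\prod_{i\in S}(1-\mathbb E_i)\prod_{i\notin S}\mathbb E_i\,F$$

are orthogonal and sum to $F$ [O'D14, Chapter 8]. The components of the label are $\hat f(S)\chi_S$. Our goal is the inequality

$$\big(\mathbb E[F\chi_S]\big)^2\le\kappa_{|S|}\|F_S\|^2\qquad(S\neq\emptyset).\tag{3}$$

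Summing (3) over $|S|=k$ gives (1). It also gives

$$\|\hat f(S)\chi_S-F_S\|^2\ge\hat f(S)^2-2\sqrt{\kappa_{|S|}}\,|\hat f(S)|\,\|F_S\|+\|F_S\|^2\ge(1-\kappa_{|S|})\hat f(S)^2 .$$

The left side is nonnegative, so summing over $S$ gives (2).

A *test of order $K$* is a linear map $L:L^2(X_1)\to\mathbb R^{K\times K}$ such that

$$L(1)=0,\qquad\operatorname{Tr}L(g)=K\,\mathbb E[s_1g],\qquad\|L(g)\|_{\rm F}^2\le K\|g\|^2 .$$

For a bounded linear map $L$ and $F\in L^2(X_1,\dots,X_N)$, put $L_S(F)=L^{\otimes S}(\mathbb E[F\mid X_S])$. Through the Kronecker product, this is a square matrix of size $K^{|S|}$. If $L(1)=0$, then $L_S(F)=L^{\otimes S}(F_S)$.

**Lemma 1.** *Let $L$ be a test of order $K$. Let $\tilde L$ be linear, with $\tilde L(1)=0$ and $\|\tilde L(g)-L(g)\|_{\rm F}\le\zeta\sqrt K\|g\|$ for all $g$. If $|S|=k$ and $\operatorname{rank}\tilde L_S(F)\le R(K-1)^k$, then*

$$|\mathbb E[F\chi_S]|\le\Big(\sqrt R\,e^{-k/(2K)}+(1+\zeta)^k-1\Big)\|F_S\| .$$

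*Proof.* Let $A=L_S(F)$ and $\tilde A=\tilde L_S(F)$. Traces, and norms of operators between Hilbert spaces, multiply under tensor products. Hence

$$\operatorname{Tr}A=K^k\,\mathbb E[F\chi_S],\qquad\|A\|_{\rm F}\le K^{k/2}\|F_S\|.$$

Expanding $(L+(\tilde L-L))^{\otimes S}$ gives $\|A-\tilde A\|_{\rm F}\le((1+\zeta)^k-1)K^{k/2}\|F_S\|$.

Let $\Pi$ be the orthogonal projection onto the column space of $\tilde A$. Then

$$\operatorname{Tr}A=\operatorname{Tr}(\Pi A)+\operatorname{Tr}\big((I-\Pi)(A-\tilde A)\big).$$

Apply Cauchy–Schwarz to both terms, using $\|\Pi\|_{\rm F}^2\le RK^ke^{-k/K}$ and $\|I-\Pi\|_{\rm F}^2\le K^k$. ∎

### A.2 A singular matrix

Let $q\ge2$ and $K\ge2q-2$. For $a\in\mathbb R$ and $\alpha,\beta\in\mathbb R^q$, define

$$B_{rl}=\alpha_{l+1}\mathbf 1\{l\ge r\}+\beta_l\mathbf 1\{l\le r\},\qquad1\le r,l\le q-1,$$

$$M(a,\alpha,\beta)=aI_K-\tfrac12\big(B\oplus(-\operatorname{diag}B)\oplus0\big).$$

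Here $\operatorname{diag}B$ is the diagonal part of $B$, and the zero block has size $K-2q+2$. The matrix $M$ is linear in $(a,\alpha,\beta)$.

**Lemma 2.** *We have $\operatorname{Tr}M=Ka$ and*

$$\|M\|_{\rm F}^2\le Ka^2+\frac14\sum_{l=1}^{q-1}\big[(l+3)\alpha_{l+1}^2+(q+3-l)\beta_l^2\big].\tag{4}$$

*Moreover, $M$ is singular whenever, for some real numbers $p_l^\pm$,*

$$2a=\prod_lp_l^+-\prod_lp_l^-,\qquad\alpha_l=(p_l^+-p_l^-)\prod_{j\ne l}p_j^-,\qquad\beta_l=(p_l^+-p_l^-)\prod_{j\ne l}p_j^+ .\tag{5}$$

*Proof.* The matrix subtracted from $aI_K$ has trace zero, so it is orthogonal to $I_K$. Column $l$ of $B$ has $l-1$ entries $\alpha_{l+1}$ above the diagonal and $q-1-l$ entries $\beta_l$ below it. Its diagonal entry appears twice, and $2(\alpha_{l+1}+\beta_l)^2\le4\alpha_{l+1}^2+4\beta_l^2$. This proves (4).

Assume (5), and let $\mu_r=p_1^+\cdots p_r^+\,p_{r+1}^-\cdots p_q^-$ for $0\le r\le q$. Then

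$$\alpha_l\mu_{l-1}=\mu_0(\mu_l-\mu_{l-1}),\qquad\beta_l\mu_l=\mu_q(\mu_l-\mu_{l-1}).$$

For $1\le r\le q-1$, the sums telescope:

$$\sum_{l=1}^{q-1}B_{rl}\mu_l=\sum_{l=r+1}^q\alpha_l\mu_{l-1}+\sum_{l=1}^r\beta_l\mu_l=\mu_0(\mu_q-\mu_r)+\mu_q(\mu_r-\mu_0)=2a\mu_r .$$

So $aI-B/2$ is singular when all $p_l^\pm$ are nonzero, and by continuity in all cases. ∎

For a function $g$ of one cluster, write $V_\pm=\operatorname{Var}(g\mid s_1=\pm1)$. We will use the variance decomposition

$$\|g\|^2\ge(\mathbb E[s_1g])^2+\tfrac12(V_++V_-).\tag{6}$$

### A.3 The Gaussian test

**Reduction to $N$ dimensions.** Let $U_{ji}=m_j\mathbf 1\{j\in C_i\}$. Given $s$, we have $x\sim\mathcal N(Us,I_d)$, and $U^\top U=\operatorname{diag}(v_i)\preceq vI$. We may therefore write

$$x=Uz+\xi',\qquad z=s+G/\sqrt v,$$

where $G\sim\mathcal N(0,I_N)$, $\xi'\sim\mathcal N(0,I_d-UU^\top/v)$ and $s$ are independent.

The function $F(z)=\mathbb E_{\xi'}\mathrm{NN}(Uz+\xi')$ is a two-layer network of width $n$ in $z$. It has the same correlations with all $\chi_S$. By Jensen's inequality, its norm and its error are no larger. It thus suffices to prove (3) for $F$, with $X_i=z_i$.

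**The test.** For $g\in L^2(z_1)$, let $H(t)=\mathbb E\,g(t+G_1/\sqrt v)$. The shift formula

$$H(\pm1+u)=\mathbb E\big[g(\pm1+G_1/\sqrt v)\,e^{u\sqrt vG_1-u^2v/2}\big]$$

shows that $H$ is entire. Expanding the exponential in Hermite polynomials and using Parseval's identity gives

$$\sum_{j\ge1}\frac{H^{(j)}(\pm1)^2}{j!\,v^j}=V_\pm.\tag{7}$$

Set $q=\lceil v/2\rceil+10$, $K=2q-2\le v+20$ and $\Delta=2/q$. Define $L(g)=M(a,\alpha,\beta)$, where, for every $l$,

$$a=\tfrac12\big(H(1)-H(-1)\big),\qquad\alpha_l=H(-1+\Delta)-H(-1),\qquad\beta_l=H(1)-H(1-\Delta).$$

**Lemma 3.** *The map $L$ is a test of order $K$.*

*Proof.* Clearly $L(1)=0$ and $a=\mathbb E[s_1g]$. By Taylor expansion, Cauchy–Schwarz and (7),

$$\alpha_l^2\le(e^{v\Delta^2}-1)V_-,\qquad\beta_l^2\le(e^{v\Delta^2}-1)V_+.$$

Using $\log(1+u)\ge2u/(2+u)$ for $u\ge0$, we have

$$v\Delta^2\le\frac{8(q-10)}{q^2}\le\frac8{q+10}\le\log\Big(1+\frac8{q+6}\Big).$$

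Each of the two families of coefficients in (4) sums to $(q-1)(q+6)/2$. Hence

$$\|L(g)\|_{\rm F}^2\le Ka^2+(q-1)(V_++V_-),$$

which is at most $K\|g\|^2$ by (6). ∎

### A.4 Arbitrary activations

**Lemma 4.** *For every integer $D\ge1$, there is a map $\tilde L$ as in Lemma 1, with $\zeta=6\sqrt K\,e^{(4ev-D)/2}$, such that every square-integrable neuron $\phi(w^\top z)$ satisfies*

$$\operatorname{rank}\tilde L_S\big(\phi(w^\top z)\big)\le(kqD+1)(K-1)^k,\qquad k=|S|.$$

*Proof.* We can write

$$L(g)=\sum_{r\in\{0,1,q-1,q\}}H(-1+r\Delta)\,A_r,$$

where the fixed matrices $A_r$ sum to zero and have entries in $[-1,1]$. By Lemma 2 with $p_l^+=t$ and $p_l^-=1$, the matrix $\sum_rt^rA_r$ is singular for every real $t$. Let $T(\lambda)=\sum_{j\le D}(\Delta\lambda)^j/j!$, and define

$$A(\lambda)=\sum_rT(\lambda)^rA_r=\sum_{j=0}^{qD}\lambda^j\tilde A_j,\qquad\tilde L(g)=\sum_jH^{(j)}(-1)\,\tilde A_j .$$

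Then $A(\lambda)$ is singular for every real $\lambda$, and $\tilde L(1)=\tilde A_0=0$.

*Distance to $L$.* Replacing $T(\lambda)^r$ by $e^{r\Delta\lambda}$ in this definition gives back $L$. The $j$-th Taylor coefficients of these two functions agree for $j\le D$, and both lie in $[0,2^j/j!]$. By (7) and $V_-\le2\|g\|^2$, the coefficient of each $A_r$ changes by at most

$$\sum_{j>D}\frac{2^j|H^{(j)}(-1)|}{j!}\le\sqrt{V_-}\Big(\sum_{j>D}\frac{(4v)^j}{j!}\Big)^{1/2}\le\sqrt2\,e^{(4ev-D)/2}\|g\| .$$

There are four matrices $A_r$, each of Frobenius norm at most $K$. This gives the stated $\zeta$.

*Rank.* Conditioning a neuron on $z_S$ gives a square-integrable function of $w_S^\top z_S$. Its Gaussian smoothing is smooth and depends on $t\in\mathbb R^S$ only through $w_S^\top t$. Hence its derivative of multi-index $(j_i)_{i\in S}$ at $(-1,\dots,-1)$ equals $c_{\sum_ij_i}\prod_iw_i^{j_i}$, for some numbers $c_0,c_1,\dots$. It follows that

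$$\tilde L_S\big(\phi(w^\top z)\big)=\sum_jc_j\,[\lambda^j]\bigotimes_{i\in S}A(\lambda w_i),$$

where $[\lambda^j]$ extracts a coefficient. The matrix polynomial on the right has degree at most $kqD$. By Lagrange interpolation, any linear combination of its coefficients is a linear combination of its values at $kqD+1$ real points. Each value has rank at most $(K-1)^k$. ∎

**End of the proof.** Let $|S|=k\ge1$. If $k<v$, then $\kappa_k>1$ and (3) follows from Cauchy–Schwarz.

If $k\ge v$, take $D=25k$. Then $K\le21k$, $q\le12k$ and $\zeta\le28\sqrt k\,e^{-7k}$, so that

$$(1+\zeta)^k-1\le2k\zeta\le e^{-k}\le e^{-k/(2K)}.$$

Rank is subadditive over the neurons. Lemma 1 therefore applies with $R=301nk^3$. Since $(\sqrt{301}+1)^2<400$ and $K\le v+20$, we obtain (3). ∎

## B Proof of Theorem 2

Define the linear statistics

$$z_i=v_i^{-1}\sum_{j\in C_i}m_jx_j=s_i+u_i.$$

The $u_i$ are independent and symmetric, and $\mathbb Ee^{tu_i}\le e^{t^2/(2v)}$. In particular,

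$$\mathbb Eu_i^2\le1/v,\qquad\mathbb Eu_i^4\le C/v^2,\qquad\mathbb P(|u_i|>r)\le2e^{-vr^2/2}.$$

A network in $z$ is a network in $x$ of the same width. For any $2$-periodic function $g$ we have $g(z_i-1)=g(u_i)$, so periodic functions give access to the noise.

For a countable sum $\Phi(z)=\sum_\omega c_\omega e^{\mathrm i\omega^\top z}$, let

$$\|\Phi\|_A=\sum_\omega|c_\omega|\Big(1+\frac{\|\omega\|_1}{Nv}\Big).$$

This norm is submultiplicative and translation invariant.

### B.1 From Fourier expansions to networks

**Lemma 5.** *Let $\|\Phi\|_A\le Q$, with $Q\ge1$, and let $\epsilon\in(0,1/2]$. Then $\operatorname{Re}\Phi$ is within $\epsilon$, in $L^2$, of a cosine network of width $\lceil Q^2/\epsilon^2\rceil$ with $\sum_h|a_h|\le Q$. It is also within $\epsilon$ of a ReLU network of width $(NvQ/\epsilon)^C$.*

*Proof.* Sample $\omega$ with probability proportional to $|c_\omega|$. This writes $\operatorname{Re}\Phi$ as the mean of a random cosine of amplitude at most $Q$. An average of $n$ independent samples has expected squared error at most $Q^2/n$.

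For ReLU, first discard the frequencies with $\|\omega\|_1>3NvQ/\epsilon$, at a cost of at most $\epsilon/3$. Then sample to accuracy $\epsilon/3$. Replace each cosine, as a function of $\omega^\top z$, by its piecewise linear interpolant on $[-T,T]$ with mesh $\epsilon/(6Q)$, extended by constants. Since $\mathbb E(\omega^\top z)^2\le2\|\omega\|_1^2$, the $L^2$ error per cosine is at most $\epsilon/(6Q)+3\|\omega\|_1/T$. Taking $T=54NvQ^2/\epsilon^2$ makes the total cost of this step at most $\epsilon/3$. ∎

### B.2 Proof of part (a)

**Lemma 6.** *For every $\eta>0$ there is $C_\eta$ with the following property. If $\epsilon\in(0,1/2]$, $v\ge C_\eta\log(N/\epsilon)$ and $\theta\in\mathbb R^N$, then some $\Phi$ satisfies*

$$\|\Phi(z)-e^{\mathrm i\theta^\top s}\|\le\epsilon,\qquad\|\Phi\|_A\le\epsilon^{-C_\eta}e^{(\pi^2/8+\eta)N/v}.$$

Part (a) follows by applying Lemma 6 to each term of A1, with parameters $\eta/2$ and $\epsilon/(2\Gamma)$, and then Lemma 5 with accuracy $\epsilon/2$.

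*Proof.* Adding $\pi$ to $\theta_i$ only changes the sign of $e^{\mathrm i\theta^\top s}$, so assume $\theta\in[0,\pi]^N$. In the first three steps we fix a coordinate and drop its index.

*Step 1: cancelling the noise to first order.* Let

$$\phi(z)=(1-\theta/\pi)e^{\mathrm i\theta z}-(\theta/\pi)e^{\mathrm i(\theta-\pi)z}.$$

Then $\|\phi\|_A\le1+\pi/(Nv)$ and $\phi(s+u)=e^{\mathrm i\theta s}\psi(u)$, where

$$\psi(u)=(1-\theta/\pi)e^{\mathrm i\theta u}+(\theta/\pi)e^{\mathrm i(\theta-\pi)u}.$$

This is the characteristic function of a centered variable of variance $\theta(\pi-\theta)\le\pi^2/4$. Hence $|\psi|\le1$ and $|\psi(u)-1|\le\pi^2u^2/8$.

On $[-\frac12,\frac12]$, put $\gamma=1/\psi-1$. We have $\gamma(0)=\gamma'(0)=0$ and $|\gamma(u)|\le\min(1,\pi^2u^2/8+Cu^4)$. The first three derivatives of $\gamma$ are bounded uniformly in $\theta$.

*Step 2: splitting the correction by scale.* Fix a smooth even $\varrho:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $r_t=2^{t-J-1}$ for $1\le t\le J$, with $J$ chosen so that $v^{-1/2}\le r_1<2v^{-1/2}$. Put $\varrho_t(u)=\varrho(u/r_t)$ and $\varrho_0=0$.

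Let $g_t$ be the $2$-periodization of $\gamma(\varrho_t-\varrho_{t-1})$, and let $g=\sum_tg_t$. Since $r_J=1/2$,

$$\psi(u)(1+g(u))=1+Y,\quad|Y|\le3\cdot\mathbf 1\{|u|>\tfrac14\},\qquad|\mathbb Eg(u)|\le\frac{\pi^2}{8v}+\frac C{v^2}.\tag{8}$$

Before periodization, $u\mapsto r_t^{-2}g_t(r_tu)$ is supported in $[-1,1]$ and has three uniformly bounded derivatives. The Fourier coefficient of $g_t$ at $\omega\in\pi\mathbb Z$ is therefore at most $Cr_t^3(1+r_t|\omega|)^{-3}$. Also $|g_t|\le Cr_t^2$, and for $t\ge2$ the function $g_t$ vanishes on $|u|\le r_t/4$. Since $r_t^2\asymp4^t/v$ and $r_t\ge1/(Nv)$, we get

$$\|g_t\|_A\le\frac{C4^t}v,\qquad\|g_t(u)\|\le\frac{C4^t}v\,e^{-c4^t}.\tag{9}$$

*Step 3: a generating function.* For $\lambda\in\mathbb C$, define

$$\Psi(\lambda,z)=\phi(z)\Big(1+\mathbb Eg(u)+\sum_t\lambda^t\big(g_t(z-1)-\mathbb Eg_t(u)\big)\Big).$$

On the data, $\Psi=e^{\mathrm i\theta s}(1+Y+\psi(u)Z)$, where $Z=\sum_t(\lambda^t-1)(g_t(u)-\mathbb Eg_t(u))$.

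Let $|\lambda|=2$. Then $\mathbb EZ=0$, and (9) gives $\|Z\|\le C/v$. Hence

$$|\mathbb E[\psi(u)Z]|\le\|\psi(u)-1\|\,\|Z\|\le C/v^2.$$

By (8), both $\mathbb E|Y|$ and $\mathbb E|Y|^2$ are at most $C/v^2$. Thus $\mathbb E|\Psi|^2\le1+C_0/v^2$ for an absolute constant $C_0$.

*Step 4: truncation.* Write $\prod_i\Psi_i(\lambda,z_i)=\sum_j\lambda^j\Phi_j(z)$. By independence and Cauchy's formula on $|\lambda|=2$, we have $\|\Phi_j\|\le2^{-j}e^{C_0N/v^2}$. Set

$$D=\lceil2C_0N/v^2+\log_2(2/\epsilon)\rceil,\qquad\Phi=\sum_{j\le D}\Phi_j .$$

Then $\Phi$ is within $\epsilon/2$ of $\prod_i\Psi_i(1,z_i)=e^{\mathrm i\theta^\top s}\prod_i(1+Y_i)$. If $I$ counts the coordinates with $|u_i|>1/4$, the assumption on $v$ gives

$$\Big\|\prod_i(1+Y_i)-1\Big\|^2\le\mathbb E(4^I-1)^2\le\mathbb E\,16^I-1\le(1+30e^{-v/32})^N-1\le\epsilon^2/4 .$$

This proves the error bound.

Finally, for $0<\rho\le1/8$, submultiplicativity together with (8) and (9) gives

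$$\|\Phi\|_A\le\rho^{-D}\sum_j\rho^j\|\Phi_j\|_A\le\rho^{-D}e^{\pi}\Big(1+\frac{\pi^2}{8v}+\frac C{v^2}+\frac{C\rho}v\Big)^N .$$

Choose $\rho$ with $C\rho\le\eta/2$. Then choose $C_\eta$ so large that $(C+2C_0\log(1/\rho))/v\le\eta/2$. The remaining factors are at most $\epsilon^{-C_\eta}$, after enlarging $C_\eta$. ∎

### B.3 Proof of part (b)

Let $\rho=1-\epsilon/k$, and let $T_\rho f=\sum_S\rho^{|S|}\hat f(S)\chi_S$. Splitting at degree $k$ gives $\|f-T_\rho f\|\le\sqrt2\,\epsilon$. We make three further approximations, each with error at most $\epsilon/6$.

*Removing large frequencies.* Reduce the frequencies in A1 to $[-\pi/2,\pi/2]^N$. Pointwise,

$$|T_\rho e^{\mathrm i\theta^\top s}|=\prod_i\big(1-(1-\rho^2)\sin^2\theta_i\big)^{1/2}\le e^{-2\epsilon\|\theta\|_2^2/(\pi^2k)} .$$

We may therefore discard from $T_\rho f$ the terms with $\|\theta\|_2^2>\Lambda:=Ck\ell/\epsilon$. Each remaining term $T_\rho e^{\mathrm i\theta^\top s}$ is an average of exponentials with frequencies $(\pm\theta_i)_i$. We are left with a sum of exponentials satisfying $\|\theta\|_2^2\le\Lambda$, of total weight at most $\Gamma$.

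*Correcting the noise.* Let $\tau$ be the $2$-periodization of $u\varrho(2u)$. It is odd, equals $u$ on $[-\frac14,\frac14]$, and satisfies $|\tau(u)|\le|u|$ and $\|\tau\|_A\le C$. For each remaining $\theta$, put

$$Z=\sum_i\theta_i\tau(z_i-1),\qquad\Phi=e^{\mathrm i\theta^\top z}\sum_{r<D}\frac{(-\mathrm iZ)^r}{r!}.$$

Then $\|\Phi\|_A\le(CN)^D$. When $\max_i|u_i|\le1/4$, we have $\theta^\top z-Z=\theta^\top s$. Hence

$$|\Phi-e^{\mathrm i\theta^\top s}|\le\frac{|Z|^D}{D!}+2\cdot\mathbf 1\{\max_i|u_i|>\tfrac14\}.\tag{10}$$

By symmetry, $\mathbb Ee^{t\tau(u_i)}\le\mathbb E\cosh(tu_i)\le e^{t^2/(2v)}$. So $Z$ is sub-Gaussian with variance proxy $\Lambda/v$, and

$$\|Z^D\|/D!\le\big(C\Lambda/(vD)\big)^{D/2}.$$

Take $D=\lceil C'(\Lambda/v+\ell)\rceil$ with a large constant $C'$. Since $v\ge C\ell$, the right side of (10) has $L^2$ norm at most $\epsilon/(6\Gamma)$.

*Sampling.* Apply Lemma 5 with accuracy $\epsilon/6$ and $Q=\Gamma(CN)^D$. This gives the stated widths, since $\log(Q/\epsilon)\le C(1+k/(\epsilon v))\ell^2$. ∎

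## C Proof of Theorem 3

We use Lemmas 1 and 2 with $X_i=x_{C_i}$. Write $\mathbb E_\pm$ for expectation given $s_1=\pm1$. The likelihood ratio between the two conditional laws of a single feature has, in either direction, mean $1$ and variance

$$\nu=\frac{(1-2\delta)^2}{\delta(1-\delta)}=\frac{4\bar v}b .$$

**The test.** Let $\bar\nu=\max(1,\nu)$ and $b_0=\max(1,\lfloor1/\nu\rfloor)$. Split the cluster into $q=\max(2,\lceil b/b_0\rceil)$ groups, possibly empty, of size at most $b_0$. Set $K=\lceil2q\bar\nu\rceil$. If $\nu\le1$, then $q\le2b\nu+2$. If $\nu>1$, then $q\le2b$. In both cases $K\le16\bar v+4$.

Let $R_l$ be the likelihood ratio of group $l$, for $s_1=+1$ against $s_1=-1$. Define $L(g)=M(a,\alpha,\beta)$ with

$$a=\mathbb E[s_1g],\qquad\alpha_l=\mathbb E_-[g\,(R_l-1)],\qquad\beta_l=\mathbb E_+[g\,(1-1/R_l)].$$

Under $\mathbb E_-$, the variables $R_l-1$ are independent and centered, with variance at most $(1+\nu)^{b_0}-1\le2\bar\nu$. The same holds for $1-1/R_l$ under $\mathbb E_+$. Thus $L(1)=0$, and Bessel's inequality gives

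$$\sum_l\alpha_l^2\le2\bar\nu V_-,\qquad\sum_l\beta_l^2\le2\bar\nu V_+.$$

By (4) and (6),

$$\|L(g)\|_{\rm F}^2\le Ka^2+(q+2)\bar\nu\,\frac{V_++V_-}2\le K\|g\|^2 .$$

So $L$ is a test of order $K$.

**Rank.** If $g=\prod_lg_l$ factors over the groups, then (5) holds with $p_l^\pm=\mathbb E_\pm g_l$, and $L(g)$ is singular. An exponential factors over all features, so

$$\operatorname{rank}L_S(e^{\lambda w^\top x})\le(K-1)^k.$$

For a polynomial $\sigma$ of degree at most $P$, the function $\sigma\big((e^{\lambda w^\top x}-1)/\lambda\big)$ is a combination of $P+1$ exponentials. It converges to $\sigma(w^\top x)$ on the finite cube as $\lambda\to0$. An upper bound on rank is preserved under limits. Lemma 1 with $\tilde L=L$ and $R=n(P+1)$ now gives (3), and hence (1) and (2).

**The threshold.** For fixed $\delta$, both $v_i$ and $\bar v$ are $\Theta(d/N)$. Squared error $1/2$ for parity forces $n(P+1)\ge\frac12e^{\Omega(N^2/d)}$, which proves necessity.

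If $N=O(\sqrt{d\log d})$, Lemmas 5 and 6 give a cosine network with $\|y-\mathrm{NN}\|\le1/2$, whose width and output weights are polynomial in $d$. Since $x\in\{\pm1\}^d$, its inner weights and biases can be reduced modulo $2\pi$. Every argument of a cosine then has size at most $\pi(d+1)$. Replacing the cosine by its Taylor polynomial of degree $Cd$ changes the network by $o(1)$ uniformly. ∎

## D Deferred Proofs

We use the statistics $z_i=s_i+u_i$ of Appendix B.

**Proof of Corollary 1.** By (2), squared error $1/2$ requires $\kappa_N\ge1/2$, that is,

$$n^\star\ge\frac{e^{N/(v+20)}}{800N^3}.$$

Theorem 2(a) with $\Gamma=1$ and $\epsilon=1/2$ gives the upper bound in (a). In (b), both exponents are $\Theta(N^2/d)$, and the SNR hypothesis of Theorem 2 holds when $N=O(\sqrt{d\log d})$.

For three layers, let

$$\hat s_i=\mathrm{ReLU}(2z_i+1)-\mathrm{ReLU}(2z_i-1)-1\in[-1,1].$$

This equals $s_i$ when $|u_i|\le1/2$. Apply to $\sum_i\hat s_i$ the piecewise linear interpolant of parity at $-N,-N+2,\dots,N$, which takes $N+1$ further neurons. The output lies in $[-1,1]$, so the squared error is at most $8Ne^{-\min_iv_i/8}$. This is $o(1)$ for $N\le c'd/\log d$. ∎

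**Proof of Corollary 2.** Theorem 2(b) shows that the second statement implies the first. Conversely, $\kappa_j\le1/2$ whenever $(v+20)\log(800nN^3)\le j\le N$. By (2), the Fourier weight of $f_N$ on these levels is at most twice the squared error. ∎

**Proof of Remark 1.** Take the Gaussian model with all $v_i=v$. Let $\rho^2=v/(v+1)$ and $\bar s=N^{-1/2}\sum_is_i$. Then

$$\rho N^{-1/2}\sum_iz_i=\rho\bar s+\sqrt{1-\rho^2}\,G',$$

where $G'$ is a standard Gaussian independent of $s$. Let $F$ be the Hermite polynomial $\mathrm{He}_k/\sqrt{k!}$ of this linear form. The Hermite generating function gives $\mathbb E[F\mid s]=\rho^k\mathrm{He}_k(\bar s)/\sqrt{k!}$.

Only the leading monomial $\bar s^k$ contributes to level $k$. Hence the left side of (1) equals $\rho^{2k}k!\binom Nk N^{-k}$. As $N\to\infty$ with $k$ and $v$ fixed, this tends to $(1+1/v)^{-k}$, while $\|F\|\to1$ by convergence of moments. The last claim of the remark follows from $\log(1+1/v)<1/v$. ∎

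**Proof of Remark 2.** Use (10) with $\theta=(\pi/2,\dots,\pi/2)$ and $D=\lceil100\sqrt{N/v}\rceil+2$. By Chebyshev's inequality, $|Z|\le16\sqrt{N/v}$ with probability at least $0.99$. On this event $|Z|^D/D!\le(e|Z|/D)^D\le1/4$. Also $\max_i|u_i|\le1/4$ with probability at least $0.99$.

Apply Lemma 5 to $\mathrm i^{-N}\Phi$ with accuracy $1/20$. The resulting network has width $N^{O(D)}$, and it is within $1/2$ of $\operatorname{Re}(\mathrm i^{-N}\Phi)$ with probability at least $0.99$. On the intersection of these three events it is within $3/4$ of the parity, so it has the correct sign. ∎
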